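\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}
\newcommand{\zo}{\{0,1\}}
\newcommand{\one}{\mathbf{1}}

\title{Differentially Private Histograms of Constant Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
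We study how simple the description of a private histogram over $\zo^d$ can be.
Balcer and Vadhan (ITCS 2018) showed that, under pure $\eps$-differential privacy, a sparse histogram of a large dataset has error $\Theta(d/\eps)$ on individual bins, while a compact description of a dense histogram can have error $O(1/\eps)$.
Neither result covers decision trees, ensembles of trees or linear combinations of marginals.

We consider histograms of $n$ rows that are released as weighted sums of Boolean circuits of constant depth $k$ and total size $S$, where $(nd)^3\le S\le 2^{d^{1/(k+2)}}$.
Suppose that the weights are nonnegative, or that the number of terms is polynomial in $d$.
For $\eps\le1$ and any constant failure probability below $1/2$, we prove that the optimal per-bin error is
$\Theta(\min\{n,\ d/(\eps\log^{k-1}S)\})$.
In particular, a real linear combination of $\poly(d)$ conjunctions improves on a sparse histogram by at most a constant factor.
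The condition on the weights or the terms cannot be dropped: with negative weights, $n\cdot d^{O(\log d)}$ conjunctions give error $O(\log^3(nd)/\eps)$.
The lower bounds use no computational assumptions.
\end{abstract}

\section{Introduction}

The {\em histogram} of a dataset $D\in\cX^n$ records, for each $x\in\cX$, the number $c_x(D)$ of rows equal to $x$.
The Laplace Mechanism \cite{DMNS06} releases it with $(\eps,0)$-differential privacy and {\em per-query error} $O(1/\eps)$, meaning that each fixed count is this accurate with good probability.
When $\cX=\zo^d$ is large, the noisy counts cannot be listed.
The curator has to publish a short description of a function $h:\zo^d\to\R$ instead.

Balcer and Vadhan \cite{BV18} discovered that the form of this description affects the accuracy that is possible.
If $h$ is {\em sparse}, with polynomially many nonzero counts, then the best per-query error is $\Theta(\min\{n,d/\eps\})$.
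They recovered error $O(1/\eps)$ by describing a dense histogram with an $(n+1)$-wise independent hash function.
Later work made sparse histograms faster to produce \cite{KLW25} and dense ones smaller and faster to evaluate \cite{ALP21,LP24}, again by hashing.
On the negative side, Abowd et al.\ \cite{Abo21} proved a related bound for nonnegative microdata that must also answer a sum query accurately.
The bound for sparse histograms is still the one applied in recent work on private random forests \cite{LECB26}.
We know of no lower bound on per-query error in terms of the circuit complexity of a dense histogram.

Many familiar descriptions are dense and involve no hashing.
A decision tree with a count at each leaf is one.
Others are weighted ensembles of trees, hierarchical and Haar wavelet decompositions of $\{0,\ldots,2^d-1\}$, and the minimum-norm least-squares fit to a list of measured marginal cells.
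All of these are linear combinations of conjunctions, often with negative coefficients.
This leads to the following question:
\begin{quote}
{\em How much must a released histogram be able to compute in order to be more accurate than a sparse one?}
\end{quote}
We study it for a hierarchy of descriptions whose first level contains all the examples above.

\begin{definition}\label{def:depth}
A {\bf histogram of depth $k$ and size $S$} is an expression $h=\sum_{i=1}^s w_iC_i$.
The {\bf weights} $w_i$ are real.
The {\bf terms} $C_i:\zo^d\to\zo$ are distinct gates of a circuit of depth at most $k$, made of at most $S$ AND and OR gates of unbounded fan-in, whose inputs are literals.
\end{definition}

An ordinary circuit that outputs a count in binary is the special case in which the weights are powers of two.
In the statements below, the depth $k$ and the failure probability $\beta<1/2$ are constants, $d$ is large and $\eps\le1$.

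\begin{theorem}[Lower Bound, informal statement of Thm.~\ref{thm:lower}]\label{thm:intro-lower}
Let $d\le S\le 2^{d^{1/(k+2)}}$.
Suppose that an $(\eps,0)$-differentially private algorithm outputs histograms of depth $k$ and size $S$, each having either nonnegative weights or at most $d^{O(1)}$ terms.
Then its per-query error is
\[
\Omega\left(\min\left\{n,\ \frac{d}{\eps\log^{k-1}S}\right\}\right).
\]
\end{theorem}

For $k=1$ this extends the bound of Balcer and Vadhan, up to a constant factor, to every description listed above that has size $\poly(d)$.
The algorithm may choose the conjunctions and weights from the data in any private way, and its running time is unrestricted.
When some weights are negative, the theorem concerns the sum itself.
It does not cover a further nonlinear step such as clamping.

The proof begins with a packing argument \cite{HT10,BBKN14}.
A popular row $x$ must be a {\em peak} of $h$, in the sense that $h(x)$ is much larger than $|h(y)|$ at many nearby points $y$.
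Privacy then forces $h$ to have many other peaks, among which $x$ can hide.
We show that peaks are exponentially rare.
For a single circuit, this is a tail bound on sensitivity of the kind that follows from H{\aa}stad's multi-switching lemma \cite{Has14}.
Sensitivity was used earlier by Mansour, Nisan and Tiwari \cite{MNT93} to rule out universal hashing in constant depth.

With negative weights the terms can cancel, and a sum of insensitive terms can be very sensitive.
For example, $1-(\sum_i y_i-d/2)^2$ equals $1$ on every balanced string and $0$ on all of its neighbors.
We handle cancellation by reducing $h$ to a polynomial of low degree on a small subcube through $x$.
We then prove that such a polynomial cannot stay small at many different distances from a point where it is large (Lemma~\ref{lem:poly}).
This extends the lower bound on the probabilistic degree of OR, due to Meka, Nguyen and Vu \cite{MNV16} and Harsha and Srinivasan \cite{HS19}, from polynomials that usually vanish to polynomials that are usually small.

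The lower bound is tight at every depth.

\begin{theorem}[Matching Algorithm, informal statement of Thm.~\ref{thm:upper}]\label{thm:intro-upper}
For $(nd)^3\le S\le 2^{d^{1/(k+2)}}$, there is an $(\eps,0)$-differentially private algorithm achieving:
\begin{itemize}
\item Per-query error $O(d/(\eps\log^{k-1}S))$.
\item Output of depth $k$ and size $S$, with at most $n$ terms and nonnegative weights. For $k\ge3$ the output can instead be an ordinary circuit of depth $k$ and size $S$.
\item Strict running time $\poly(S,\log(1/\eps))$.
\end{itemize}
\end{theorem}

The algorithm hashes each row by taking a few parities in each of many short blocks.
Separating $n$ rows in this way would take about $\log n$ parities per block, which loses a factor of $\log n$ in the error.
We avoid the loss by also releasing short sketches that reveal, for any two popular rows, one coordinate where they differ.
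These coordinates direct each query to a single candidate row, as in a Patricia trie \cite{Mor68}, and only that candidate is tested.

The same method shows that Theorem~\ref{thm:intro-lower} fails if we allow both negative weights and quasi-polynomially many terms.

\begin{theorem}[Negative Weights, informal statement of Thm.~\ref{thm:signed}]
For every integer $1\le\ell\le\lceil\log d\rceil$, there is an $(\eps,0)$-differentially private algorithm that outputs a linear combination of $n\cdot d^{O(\ell)}$ conjunctions and has per-query error $O((d/2^\ell+\log^3(nd))/\eps)$.
\end{theorem}

Take $n=d$ and $\eps=1$ for illustration.
Then $d^{O(\log d)}$ conjunctions suffice for polylogarithmic error, and Theorem~\ref{thm:lower} shows that $d^{\Omega(\sqrt{\log d/\log\log d})}$ are necessary even for error $\sqrt d$.
We leave the exact exponent open.
A similar quadratic gap separates the lower bounds \cite{MNV16,HS19} on the probabilistic degree of OR from the upper bounds \cite{BRS91,Tar93}.
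Figure~\ref{fig:summary} summarizes the results.

\begin{figure}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
Description & Size & Per-Query Error\\
\hline
Sparse \cite{BV18} & $\poly(d)$ & $\Theta(d/\eps)$\\
Depth $1$, nonnegative weights & $2^{d^{1/3}}$ & $\Theta(d/\eps)$\\
Depth $1$, real weights & $\poly(d)$ & $\Theta(d/\eps)$\\
Depth $k$, real weights & $\poly(d)$ & $\Theta(d/(\eps\log^{k-1}d))$\\
Depth $1$, real weights & $d^{O(\log d)}$ & $O(\log^3(d)/\eps)$\\
Unrestricted circuit \cite{BV18} & $\poly(d)$ & $O(1/\eps)$
\end{tabular}
\caption{Errors under $(\eps,0)$-differential privacy when $d/\eps\le n\le d^{O(1)}$. Here $\poly(d)$ is any sufficiently large fixed polynomial.}
\label{fig:summary}
\end{figure}

Our lower bound also applies to learning.
Beimel, Brenner, Kasiviswanathan and Nissim \cite{BBKN14} showed that pure private learning of point functions takes $\Theta(d/\eps)$ examples if the hypothesis must be a point function, and a number independent of $d$ if it may be arbitrary.
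Corollary~\ref{cor:learn} shows that polynomial-size hypotheses of depth $k$ still require $\Omega(d/(\eps\log^{k-1}d))$ examples.

\section{Preliminaries}

We write $\log$ for the logarithm to base $2$ and $[d]$ for $\{1,\ldots,d\}$.
The data universe is $\cX=\zo^d$, and the {\bf density} of $B\subseteq\cX$ is $|B|/2^d$.
We fix an integer $k\ge1$ and $\beta\in(0,1/2)$.
Implicit constants may depend on them, and $d$ is assumed to be sufficiently large in terms of them.
For a size bound $S$ we put
\[
\Delta=\frac{d}{\log^{k-1}S}.
\]
The condition $S\le2^{d^{1/(k+2)}}$ says that $\Delta\ge\log^3S$.

\subsection{Differential Privacy}

\begin{definition}[\cite{DMNS06}]
A randomized algorithm $\cM$ on $\cX^n$ is {\bf $(\eps,\delta)$-differentially private} if
$\Pr[\cM(D)\in Y]\le e^\eps\Pr[\cM(D')\in Y]+\delta$
for every set $Y$ of outputs and all $D,D'$ that differ in one row.
\end{definition}

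Privacy is preserved by post-processing.
We also use the following standard fact, in the form given in \cite[Lemma 2.3]{BV18}.

\begin{lemma}[group privacy]\label{lem:group}
If $\cM$ is $(\eps,\delta)$-differentially private and $D,D'$ differ in at most $m$ rows, then
$\Pr[\cM(D)\in Y]\le e^{\eps m}\left(\Pr[\cM(D')\in Y]+\delta/\eps\right)$ for every $Y$.
\end{lemma}

\subsection{Histograms}

\begin{definition}[\cite{BV18}]
An algorithm $\cM$ that outputs a function $h:\cX\to\R$ has {\bf $(a,\beta)$-per-query accuracy} if
$\Pr_{h\sim\cM(D)}[|h(x)-c_x(D)|\le a]\ge1-\beta$ for all $D\in\cX^n$ and $x\in\cX$.
\end{definition}

Our algorithms run in the discrete model of \cite{BV18}, a word RAM that can draw uniformly random integers, and our time bounds hold on every execution.
For the algorithms we assume that $1/\eps$ is an integer, which costs at most a factor of two when $\eps\le1$.
They call the following subroutine.

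\begin{theorem}[{\cite[Algorithm 6.9 and Theorem 6.11]{BV18}}]\label{thm:sparse}
If $2^m\ge2n+1$, there is an $(\eps,0)$-differentially private algorithm ${\tt Sparse}$ for datasets of $n$ rows from $\zo^m$ with the following properties:
\begin{enumerate}[label=\roman*.]
\item It outputs at most $n$ nonzero counts, each in $[n]$, in time $\poly(n,m,\log(1/\eps))$.
\item With probability at least $1-\beta/3$, all $2^m$ counts have error at most $a_0$, for an explicit $a_0=O(m/\eps)$.
\item It is symmetric: applying a permutation of $\zo^m$ to the rows applies the same permutation to the distribution of the output.
\end{enumerate}
\end{theorem}

Part {\it iii} can be read off the algorithm, which treats all nonempty bins alike and chooses every other bin uniformly at random.

\subsection{Circuits and Polynomials}

The lower bound uses three known results.
A {\bf $\rho$-random restriction} leaves each variable free with probability $\rho$ and otherwise sets it to a uniformly random bit, independently.
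The first result is the multi-output switching lemma of Bene Watts, Kothari, Schaeffer and Tal, which builds on \cite{Has14,Ros17}.
We state it for leaf trees of depth $\lceil\log S\rceil$.

\begin{lemma}[\cite{BKST19}]\label{lem:switch}
For every $k\ge1$ there is $\gamma_k\in(0,1)$ such that the following holds.
Let $C_1,\ldots,C_s$ be distinct gates of a circuit of depth at most $k$ and size at most $S$.
Let $q=\lceil\log S\rceil$ and $\rho=\gamma_k/q^{k-1}$, and let $t$ be a positive integer.
With probability at least $1-S2^{-t}$ over a $\rho$-random restriction, there is a decision tree of depth at most $2t$ at each of whose leaves every restricted $C_i$ is computed by a decision tree of depth at most $q$.
\end{lemma}

\begin{lemma}[polynomial anti-concentration {\cite[Theorem 1.6]{MNV16}}]\label{lem:mnv}
Let $Q$ be a multilinear polynomial of degree $r$.
Let $R$ be the largest number of pairwise disjoint monomials of degree $r$ whose coefficients have absolute value at least $1$.
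If $R\ge2$, then for uniformly random signs $\zeta_i\in\{-1,1\}$ and every interval of length $1$, the probability that $Q(\zeta)$ lies in the interval is $O(r^{4/3}\sqrt{\log R}\cdot R^{-1/(4r+1)})$, with an absolute implicit constant.
\end{lemma}

\begin{lemma}[Bonami's lemma {\cite[Corollary 9.6]{OD14}}]\label{lem:bonami}
Let $Y_1,Y_2,\ldots$ be independent symmetric random variables with $\E Y_i^4\le9(\E Y_i^2)^2$, and let $Q$ be multilinear of degree at most $r$.
Then $\E Q(Y)^4\le9^r(\E Q(Y)^2)^2$.
\end{lemma}

\section{A General Reduction to Equality Testing}

In this section we turn any randomized test for equality into a private histogram.
The test only needs constant error probability, however many rows there are.

\begin{definition}
An {\bf equality test of length $\kappa$} is a random choice of a function $g:\cX\to\zo^\kappa$ together with functions $E_v:\cX\to\R$ for $v\in\zo^\kappa$.
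We require that $E_{g(x)}(x)=1$ always, and that $\Pr[E_{g(x)}(y)\ne0]\le\beta/3$ for all $x\ne y$.
\end{definition}

\begin{theorem}\label{thm:reduction}
For every equality test of length $\kappa$, the algorithm ${\tt SelectAndTest}$ below has the following properties:
\begin{enumerate}[label=\roman*.]
\item It is $(\eps,0)$-differentially private.
\item It has $(a,\beta)$-per-query accuracy for $a=O((\kappa+\log^3(nd))/\eps)$.
\item It outputs $h=\sum_{i=1}^sw_i\sigma_iE_{v_i}$, where $s\le n$, each $w_i\in[n]$, and the $\sigma_i$ are conjunctions no two of which can hold together.
\item Its running time is $\poly(n,d,\kappa,\log(1/\eps))$, plus the time to sample the test, evaluate $g$ on the rows and write down $h$.
\end{enumerate}
\end{theorem}

We need two standard sampling lemmas.
For $\xi\in(0,1/2)$, let $\cA(\ell,\xi)$ be the following random family of subsets of $[d]$.
For each $j\in[\ell+1]$ it has $\lceil8\ln(1/\xi)\rceil$ independent sets, in which each coordinate is included independently with probability $2^{-j}$.

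\begin{lemma}\label{lem:isolate}
Let $W\subseteq[d]$ with $1\le|W|\le2^\ell$.
With probability at least $1-\xi$, some $A\in\cA(\ell,\xi)$ has $|A\cap W|=1$.
\end{lemma}

\begin{proof}
Choose $j\in[\ell+1]$ with $1/4<|W|2^{-j}\le1/2$.
Each set drawn at rate $2^{-j}$ succeeds with probability at least $|W|2^{-j}(1-|W|2^{-j})\ge1/8$.
\end{proof}

The second lemma is a simple form of $\ell_0$-sampling (see \cite{JST11}).

\begin{lemma}\label{lem:sketch}
There are a random map $\varphi$ from $\cX$ to strings of $O(\log^3(d/\xi))$ bits and a deterministic procedure ${\tt Split}$, both running in time $\poly(d,\log(1/\xi))$, with the following property.
Given an unordered pair of strings, ${\tt Split}$ either fails, or names a coordinate $i\in[d]$ and assigns opposite bits to the two strings.
It fails if the strings are equal.
For all $x\ne x'$, with probability at least $1-\xi$ it does not fail on $\{\varphi(x),\varphi(x')\}$ and assigns $x_i$ to $\varphi(x)$ and $x'_i$ to $\varphi(x')$.
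\end{lemma}

\begin{proof}
Draw $\cA=\cA(\lceil\log d\rceil,\xi/2)$ and independent uniform $\omega_1,\ldots,\omega_d\in[M]$, where $M=\lceil4d|\cA|/\xi\rceil$.
Let $\varphi(x)$ list the integers $\varphi_A(x)=\sum_{j\in A}\omega_jx_j$ for $A\in\cA$.
The procedure ${\tt Split}$ knows $\cA$ and $\omega$.
It finds the first pair $(A,i)$ with $|\varphi_A(x)-\varphi_A(x')|=\omega_i$, names $i$, and assigns $1$ to the string with the larger $\varphi_A$.

By Lemma~\ref{lem:isolate}, such a pair exists with probability at least $1-\xi/2$.
The answer can be wrong only if one of the $2d|\cA|$ linear forms $\sum_{j\in A}(x_j-x'_j)\omega_j\pm\omega_i$ vanishes at $\omega$ without being identically zero.
This has probability at most $2d|\cA|/M\le\xi/2$.
\end{proof}

\noindent\rule{\textwidth}{.5pt}
\begin{algorithm}
${\tt SelectAndTest}(D)$ for $D\in\cX^n$
\begin{enumerate}[leftmargin=.3in]
\item Independently sample the equality test and the map $\varphi$ of Lemma~\ref{lem:sketch}, with $\xi=\beta/(3n^2)$.
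\item Replace each row $x$ by its {\em label} $(\varphi(x),g(x))$, and run ${\tt Sparse}$ on the labels.
\item Keep the labels $(\varphi_1,v_1),\ldots,(\varphi_s,v_s)$ whose noisy counts $w_1,\ldots,w_s$ exceed $a_0$.
\item Run ${\tt Split}$ on $\{\varphi_i,\varphi_j\}$ for all $i\ne j$. If any call fails, release $h=0$ and stop.
\item Let $\sigma_i(y)$ be the conjunction stating that, for every call involving $\varphi_i$, the named coordinate of $y$ equals the bit assigned to $\varphi_i$.
\item Release $h=\sum_iw_i\sigma_iE_{v_i}$.
\end{enumerate}
\end{algorithm}
\noindent\rule{\textwidth}{.5pt}

\medskip
The labels have $\kappa+O(\log^3(nd))$ bits.
There are at least $2n+1$ strings of this length, because $M\ge1/\xi$.

\begin{proof}[Proof of Theorem~\ref{thm:reduction} Part {\it i}]
Step 1 does not look at $D$.
For each of its outcomes, changing one row changes at most one label.
Steps 3--6 post-process the output of ${\tt Sparse}$.
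\end{proof}

\begin{proof}[Proof of {\it ii}]
Fix $D$ and a query $y$.
With probability at least $1-\beta/3$, ${\tt Split}$ is correct on every pair of distinct values in $D$.
Fix such a $\varphi$.
Distinct values in $D$ now have distinct labels, whatever $g$ is.

Let $V$ be the set of values in $D$ whose labels are kept.
By the symmetry of ${\tt Sparse}$, the distribution of $V$ is the same for every outcome of the equality test.
So $V$ is independent of the test.
Apply Steps 4 and 5 to the strings $\varphi(x)$ for $x\in V$, obtaining conjunctions $\sigma_x$.
They depend only on $\varphi$ and $V$, no two of them hold together, and $\sigma_x(x)=1$.
Let $x^*$ be the element of $V$ with $\sigma_{x^*}(y)=1$, if there is one.
By independence, the event that $x^*$ exists, differs from $y$ and has $E_{g(x^*)}(y)\ne0$ has probability at most $\beta/3$.

Assume that this event does not occur and that all counts of ${\tt Sparse}$ have error at most $a_0$.
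Altogether we have excluded probability at most $\beta$.
No empty bin is kept, so the $\sigma_x$ are exactly the conjunctions used by the algorithm.
If $y\in V$, then $h(y)$ is the noisy count of its label, which is within $a_0$ of $c_y(D)$.
If $y\notin V$, then $h(y)=0$ and $c_y(D)\le2a_0$.
\end{proof}

\begin{proof}[Proof of {\it iii}--{\it iv}]
For $i\ne j$, the conjunctions $\sigma_i$ and $\sigma_j$ contain opposite literals.
The remaining claims follow from Theorem~\ref{thm:sparse} and Lemma~\ref{lem:sketch}.
\end{proof}

\section{Histograms of Constant Depth}

We now apply the reduction to the shortest equality test that we can evaluate in depth $k$.

\begin{theorem}\label{thm:upper}
Let $(nd)^3\le S\le2^{d^{1/(k+2)}}$.
There is an algorithm with running time $\poly(S,\log(1/\eps))$ and the following properties:
\begin{enumerate}[label=\roman*.]
\item It is $(\eps,0)$-differentially private and has $(O(\Delta/\eps),\beta)$-per-query accuracy.
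\item It outputs a histogram of depth $k$ and size $S$, with at most $n$ terms and nonnegative weights.
\item If $k\ge3$, it can instead output a circuit of depth $k$ and size $S$ that computes the same counts in binary.
\end{enumerate}
\end{theorem}

We use ${\tt SelectAndTest}$, taking $E_v(y)$ to be the indicator of $g(y)=v$.
If $k=1$, let $g(x)=x$.
If $k\ge2$, put $f=\lfloor\frac12\log S\rfloor$ and divide $[d]$ into $\lceil d/f^{k-1}\rceil$ blocks of size at most $f^{k-1}$.
In each block choose $\lceil\log(3/\beta)\rceil$ independent uniformly random subsets.
Let $g(x)$ list the parities of $x$ on all these subsets.

\begin{proof}[Proof of {\it i}]
The identity map is an equality test.
For $k\ge2$, distinct strings differ in some block, and each parity in that block distinguishes them with probability $1/2$.
In both cases we have an equality test of length $O(\Delta)$.
Since $\log^3(nd)\le\log^3S\le\Delta$, the claim follows from Theorem~\ref{thm:reduction}.
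\end{proof}

\begin{proof}[Proof of {\it ii}]
For $k=1$, each $\sigma_iE_{v_i}$ is a conjunction.
For $k\ge2$ we use the usual circuit for parity.
Write a parity of at most $f^{k-1}$ bits as a tree with $k-1$ levels of parities of fan-in at most $f$.
Compute each node and its negation by a CNF or a DNF, alternating between levels and using a CNF at the root.
Merging adjacent gates of the same type gives depth $k$ and size $O(f^{k-1}2^f)$, with an AND of ORs at the top.

The function $\sigma_iE_{v_i}$ is an AND of literals and of such circuits, so it also has depth $k$.
The total size is $O(nd2^f)=O(S^{5/6})$, which is at most $S$ for large $d$.
The circuits can be written down in time $\poly(S)$.
\end{proof}

\begin{proof}[Proof of {\it iii}]
Write $E_{v_i}=\bigwedge_jG_{ij}$, where each $G_{ij}$ is an OR gate of depth at most $k-1$.
At most one $\sigma_i$ holds at any point.
Hence bit number $t$ of $h$ equals
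\[
\bigwedge_{i,j}\left(\neg\sigma_i\vee G_{ij}\right)\ \wedge\bigvee_{i:\ \text{bit $t$ of $w_i$ is $1$}}\sigma_i .
\]
Since $\neg\sigma_i$ is an OR of literals, it can be merged into $G_{ij}$.
The last OR has depth $2\le k-1$.
So the depth is $k$, and the size is still $O(S^{5/6})$.
\end{proof}

\section{Lower Bounds}

For $b\ge2$, let $\cH(k,S,b)$ be the class of histograms of depth $k$ and size $S$ that have either nonnegative weights or at most $d^b$ terms.

\begin{theorem}\label{thm:lower}
There is a constant $\alpha=\alpha(k,\beta)$ such that the following holds for all sufficiently large $d$.
Let $d\le S\le2^{d^{1/(k+2)}}$, and let $b\ge2$ be such that $\Lambda=2^{\alpha b^2\log b}$ is at most $d$.
If $\cM:\cX^n\to\cH(k,S,b)$ is $(\eps,\delta)$-differentially private and has $(a,\beta)$-per-query accuracy, then
\[
a\ge\frac13\cdot\min\left\{\frac{d}{\Lambda\,\eps\log^{k-1}S}-1,\ \ \frac1\eps\ln\left(\frac{(1-2\beta)\eps}{5\delta}\right)-1,\ \ n\right\},
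\]
where the middle term is omitted if $\delta=0$.
\end{theorem}

For nonnegative weights we may take $b=2$, and for polynomially many terms $b$ is a constant.
In both cases $\Lambda$ is a constant.
The zero histogram has error at most $n$.
So when $\delta=0$, $\eps\le1$ and $S\ge(nd)^3$, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the optimal error for these classes is $\Theta(\min\{n,\Delta/\eps\})$.

The theorem rests on the following statement, which does not mention privacy.

\begin{proposition}[peaks are rare]\label{prop:peaks}
For every $\eta\in(0,1/2)$ there is $\alpha=\alpha(k,\eta)$ such that the following holds for all $d$ sufficiently large in terms of $k$ and $\eta$, and all $S,b,\Lambda$ as in Theorem~\ref{thm:lower}.
There is a distribution $\nu$ on $\cX\setminus\{0^d\}$ such that, for every $h\in\cH(k,S,b)$, the set
\[
B(h)=\left\{x\in\cX:\ \Pr_{u\sim\nu}\big[h(x)>2|h(x\oplus u)|\big]>2\eta\right\}
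\]
has density at most $\eta\, e^{-\Delta/\Lambda}$.
\end{proposition}

We first derive its consequences and then give its proof.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Assume $a<n/3$, and put $m=\lfloor3a\rfloor+1\le n$ and $\eta=(1-2\beta)/5$.
Let $D_x$ consist of $m$ copies of $x$ and $n-m$ copies of $0^d$.
Draw a uniform $x$, then $h\sim\cM(D_x)$, and independently $u\sim\nu$.

Except with probability $2^{1-d}\le\eta$, neither $x$ nor $x\oplus u$ is $0^d$.
Their true counts are then $m$ and $0$.
For each such $x$ and $u$, with probability at least $1-2\beta=5\eta$ both are answered within $a$, in which case
\[
h(x)\ge m-a>2a\ge2|h(x\oplus u)|.
\]
Thus $h(x)>2|h(x\oplus u)|$ with probability at least $4\eta$.
By the definition of $B(h)$, this forces $\Pr[x\in B(h)]\ge2\eta$.

Now apply Lemma~\ref{lem:group} to $D_x$ and $D_{0^d}$ with the set $\{h:x\in B(h)\}$, and average over $x$.
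The output $\cM(D_{0^d})$ is independent of $x$, so
\[
2\eta\le\Pr[x\in B(h)]\le e^{\eps m}\left(\eta\,e^{-\Delta/\Lambda}+\delta/\eps\right).
\]
Hence $\eps m\ge\min\{\Delta/\Lambda,\ \ln(\eta\eps/\delta)\}$.
The theorem follows because $m\le3a+1$.
\end{proof}

\begin{corollary}\label{cor:learn}
Let $d\le S\le2^{d^{1/(k+2)}}$.
Suppose that an $(\eps,0)$-differentially private algorithm PAC learns point functions on $\zo^d$ from $n$ examples, with error at most $1/4$ and success probability at least $1/2$.
If its hypotheses are circuits of depth $k$ and size $S$, then $n=\Omega(\Delta/\eps)$.
\end{corollary}

\begin{proof}
Take $\eta=1/5$ and $b=2$.
For the target point $x$, let an example be $x$ with probability $1/2$, and otherwise $x\oplus u$ with $u\sim\nu$.
A hypothesis $h$ with error at most $1/4$ has $h(x)=1$ and $\Pr_u[h(x\oplus u)=0]\ge1/2$, so $x\in B(h)$.
Comparing with one fixed sample by Lemma~\ref{lem:group} and averaging over $x$ gives $1/2\le e^{\eps n}\eta\,e^{-\Delta/\Lambda}$.
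\end{proof}

\subsection{Peaks Are Rare}

From here on, implicit constants may also depend on $\eta$.
The distribution $\nu$ comes from the next lemma, which is proved in Section~\ref{sec:poly}.

\begin{lemma}\label{lem:poly}
For every integer $\ell\ge2$ there are $N=2^{O(\ell^2\log\ell)}$ and a distribution $\mu$ on $\zo^N\setminus\{0^N\}$ such that every real multilinear polynomial $P$ of degree at most $\ell$ with $P(0^N)=2$ satisfies
\[
\Pr_{z\sim\mu}[|P(z)|\le1]\le\eta .
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:peaks}]
Take $N$ and $\mu$ from Lemma~\ref{lem:poly} with $\ell=\lceil2b(k+2)\rceil$.
For $\alpha$ large enough, $N^{k+2}\le\Lambda\le d$.
Take $q$ and $\rho$ from Lemma~\ref{lem:switch}.
Since $q\le2d^{1/(k+2)}$, we have
\begin{equation}\label{eq:room}
\frac{\rho d}{qN}=\frac{\gamma_kd}{q^kN}=\Omega\big(d^{1/(k+2)}\big).
\end{equation}
Put $t=\lfloor\eta\rho d/(16N)\rfloor$.
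Then $t=\Omega(\Delta/N)$, and $t/q$ tends to infinity with $d$.

To sample $u\sim\nu$, choose a uniformly random tuple $I$ of $N$ distinct coordinates and, independently, $z\sim\mu$.
Let $u$ equal $z$ on $I$ and $0$ elsewhere.
For a set or tuple $L$ of coordinates, let $\cX(x,L)$ be the subcube of points that agree with $x$ outside $L$.

\medskip\noindent{\em Exceptional points.}
Fix $h=\sum_iw_iC_i\in\cH(k,S,b)$.
Call $(x,L)$ {\em good} if there is $J\subseteq L$ with $|J|\le2t$ such that, on $\cX(x,L\setminus J)$, each $C_i$ is computed by a decision tree $T_i$ of depth at most $q$.
Let $L$ contain each coordinate independently with probability $\rho$.
For uniform $x$, the subcube $\cX(x,L)$ is a $\rho$-random restriction.
So by Lemma~\ref{lem:switch}, $(x,L)$ is good with probability at least $1-S2^{-t}$: take $J$ to be the coordinates that the common tree queries on input $x$.

Call $x$ {\em exceptional} if $\Pr_L[(x,L)\text{ is not good}]>\eta/4$.
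By Markov's inequality, the exceptional points have density at most
\[
(4/\eta)\,S2^{-t}\le\eta\,2^{-t/2}\le\eta\,e^{-\Delta/\Lambda},
\]
provided that $d$ and $\alpha$ are large enough.
It remains to show that every other point $x$ lies outside $B(h)$.

\medskip\noindent{\em The terms on a small subcube.}
Fix a point $x$ that is not exceptional.
We claim that, over the choice of $I$:
\begin{enumerate}[label=(\alph*)]
\item For each $i$, with probability at least $1-\eta$ the term $C_i$ is constant on $\cX(x,I)$.
\item If there are at most $d^b$ terms, then with probability at least $1-\eta$ all of them have degree at most $\ell$ on $\cX(x,I)$.
\end{enumerate}
Generate $I$ by first drawing $L$.
If $|L|\ge\rho d/2$, choose $I$ uniformly from $L$, and otherwise choose it uniformly from $[d]$.
By symmetry, $I$ has the right distribution.
By Chebyshev's inequality, $|L|<\rho d/2$ with probability at most $4/(\rho d)\le\eta/4$.
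The pair $(x,L)$ fails to be good with probability at most $\eta/4$.
Fix an $L$ for which neither happens, along with $J$ and trees $T_i$ that never repeat a query on a path.
The tuple $I$ meets $J$ with probability at most $4Nt/(\rho d)\le\eta/4$.
If it does not, then $C_i=T_i$ on $\cX(x,I)$ for every $i$.

For (a), $T_i$ is constant on $\cX(x,I)$ unless $I$ meets the path of $x$ in $T_i$.
By \eqref{eq:room}, this has probability at most $2Nq/(\rho d)\le\eta/4$.

For (b), suppose that $T_i$ has degree more than $\ell$ on $\cX(x,I)$.
Then some path of $T_i$ follows $x$ on all coordinates outside $I$ and queries at least $\ell+1$ coordinates of $I$.
Consider the first $\ell+1$ such queries.
Their positions on the path and their answers determine the path up to that point, because it otherwise follows $x$.
So the coordinates queried form one of at most $(2q)^{\ell+1}$ sets that depend only on $T_i$ and $x$.
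Each such set lies in $I$ with probability at most $(N/|L|)^{\ell+1}$.
By \eqref{eq:room}, $4qN/(\rho d)\le d^{-1/(2k+4)}$ for large $d$.
A union bound over the terms therefore gives probability at most
\[
d^b\left(\frac{4qN}{\rho d}\right)^{\ell+1}\le d^{-1/(2k+4)}\le\frac\eta4 .
\]
This proves the claim.

\medskip\noindent{\em The sum.}
We may assume $h(x)>0$, since otherwise $x\notin B(h)$.
If the weights are nonnegative, then (a) gives
\[
\E_u\big[\max\{h(x)-h(x\oplus u),0\}\big]\le\sum_iw_iC_i(x)\Pr_u[C_i(x\oplus u)=0]\le\eta\,h(x).
\]
By Markov's inequality, $h(x\oplus u)<h(x)/2$ with probability at most $2\eta$.

Otherwise there are at most $d^b$ terms.
By (b), with probability at least $1-\eta$ over $I$, the function $P(z)=2h(x\oplus u)/h(x)$ has degree at most $\ell$ in $z$.
Also $P(0^N)=2$, and $z$ is independent of $I$.
So Lemma~\ref{lem:poly} shows that $2|h(x\oplus u)|<h(x)$ with probability at most $2\eta$ in total.
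In both cases $x\notin B(h)$.
\end{proof}

\subsection{Polynomials of Low Degree}\label{sec:poly}

It remains to prove Lemma~\ref{lem:poly}.
As in Harsha and Srinivasan \cite{HS19}, we repeatedly set most of the variables to zero and argue that the degree drops whenever the polynomial is often small.
In their setting the polynomial is often exactly zero, and its top monomials disappear.
Here they need not disappear, so we track a notion of degree that ignores terms of small total weight.

Put $\theta=\eta/12$.
The letter $K$ denotes a quantity $\ell^{O(\ell)}$ that depends only on $\ell$ and $\eta$ and may grow from one occurrence to the next.
Let $\lambda\le1/2$ be the reciprocal of an integer, to be chosen last.
A {\bf $\lambda$-sample} is a set $U$ that contains each variable independently with probability $\lambda$.
We write $P^U$ for the polynomial in the variables of $U$ obtained from $P$ by setting the others to zero, and we call this operation {\bf subsampling}.
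We write $z\sim\Ber(p)$ for independent bits with mean $p$.

For a set $A$ of variables, let $P_A(p)$ be the partial derivative of $P$ with respect to the variables in $A$, evaluated at $(p,\ldots,p)$.
It is a polynomial of degree at most $\ell$ in $p$, and
\begin{equation}\label{eq:taylor}
P(z)=\sum_AP_A(p)\prod_{i\in A}(z_i-p).
\end{equation}
Under $\Ber(p)$, the products in \eqref{eq:taylor} are orthogonal and have second moment at most $1$.
Define
\[
H_r(P)=\max_{p\in[0,1]}\ \sum_{|A|\ge r}P_A(p)^2 .
\]
The {\bf effective degree} of $P$ is the least $r\ge0$ with $H_{r+1}(P)\le\theta$.
It is at most $\ell$.

Let $G=\lceil\ell/\theta\rceil$ and $\Gamma=\{\frac14+\frac{j}{4G}:j\in[G]\}$.
Call $P$ {\bf concentrated} if $\Pr[|P(z)|\le1]>3\theta$ when $p$ is uniform in $\Gamma$ and $z\sim\Ber(p)$.
We will use the following consequence of Lagrange interpolation.
If $F$ is a vector of polynomials of degree at most $\ell$, then on $[0,1]$ the Euclidean norms of $F$ and of its derivative are at most $K$ times the maximum of $\|F\|$ over any $\ell+1$ points of $\Gamma$.

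\begin{lemma}\label{lem:step}
Let $P$ have degree at most $\ell$, effective degree $r$ and $P(0)=2$.
Let $P'$ be obtained from $P$ by subsampling twice.
\begin{enumerate}[label=\roman*.]
\item With probability at least $1-K\lambda$, the effective degree of $P'$ is at most $r$.
\item If $P$ is concentrated and $r\ge1$, then with probability at least $1-K\lambda$ the effective degree of $P'$ is at most $r-1$.
\item If $P$ is concentrated, $r=0$ and $K\lambda\le1/2$, then $\Pr_{z\sim\Ber(p)}[|P(z)|\le1]\le4\theta$ for every $p\le\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
Let $T=\lceil(\ell+1)/\theta\rceil$.
Choose $\lambda=\ell^{-O(\ell)}$ so that $TK\lambda\le\theta$ for the $K$ of Lemma~\ref{lem:step}.
Let $N=4\lambda^{-2T}=2^{O(\ell^2\log\ell)}$.
Choose $j\in[T]$ and $p\in\Gamma$ uniformly, and draw $z\sim\Ber(p\lambda^{2(j-1)})$ in $\zo^N$.
Let $\mu$ be the distribution of $z$ conditioned on $z\ne0^N$.
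Since $\Pr[z=0^N]\le1/e$, it suffices to show that $\Pr[|P(z)|\le1]\le6\theta$ before conditioning.

Let $P^{(1)}=P$, and obtain $P^{(j+1)}$ from $P^{(j)}$ by subsampling twice.
Given $j$ and $p$, the value $P(z)$ is distributed as the value of $P^{(j)}$ at a point drawn from $\Ber(p)$.
Let $\tau$ be the first index at which $P^{(\tau)}$ is concentrated and has effective degree $0$, with $\tau=\infty$ if there is none.
There are three cases.
\begin{itemize}
\item $j>\tau$. Given $j$, $p$ and the sequence up to $P^{(\tau)}$, we are evaluating $P^{(\tau)}$ at a point drawn from $\Ber(p')$ with $p'\le\lambda$. By Part {\it iii}, the value is in $[-1,1]$ with probability at most $4\theta$.
\item $j\le\tau$ and $P^{(j)}$ is not concentrated. The value is in $[-1,1]$ with probability at most $3\theta$.
\item $j\le\tau$ and $P^{(j)}$ is concentrated. By Parts {\it i} and {\it ii}, except with probability $TK\lambda\le\theta$, the effective degree never rises and falls after each concentrated polynomial before $\tau$. Then at most $\ell+1$ indices are of this kind. So this case has probability at most $\theta+(\ell+1)/T\le2\theta$.
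\end{itemize}
The first two cases together contribute at most $4\theta$, so the total is at most $6\theta$.
\end{proof}

To prove Lemma~\ref{lem:step}, we need a form of anti-concentration that detects the total weight of many small coefficients.

\begin{lemma}\label{lem:weight}
Let $1\le r\le\ell$ and $p\in[1/4,1/2]$.
Let $Q$ be multilinear of degree at most $r$, with coefficient $a_A$ on the monomial indexed by $A$.
If $\Pr_{z\sim\Ber(p)}[|Q(z)|\le2]\ge\theta$, then a $\lambda$-sample $U$ satisfies
$\sum_{A\subseteq U,\,|A|=r}a_A^2\le K$
with probability at least $1-K\lambda$.
\end{lemma}

\begin{proof}
Call a set $W$ of variables {\em heavy} if $\sum_{A\subseteq W,\,|A|=r}a_A^2>2(11r)^r$.
Choose an integer $R_0=\ell^{O(\ell)}$ with $R_0\ge8/\theta$ such that the bound of Lemma~\ref{lem:mnv} is at most $\theta/8$ whenever $R\ge R_0$.
Put $R_1=8\cdot9^rR_0$.
We claim that there are no $R_1$ pairwise disjoint heavy sets.
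The lemma follows from this claim.
Indeed, if we assign the variables independently and uniformly to $1/\lambda$ parts, then each part is a $\lambda$-sample and fewer than $R_1$ parts are heavy.
So $\Pr[U\text{ is heavy}]\le R_1\lambda$.

Suppose that $W_1,\ldots,W_{R_1}$ are disjoint and heavy.
Split each $W_j$ into $r$ groups, and let $\mathcal T_j$ be the family of sets that consist of one variable from each group.
By averaging over random splits, we can ensure that $\sum_{A\in\mathcal T_j}a_A^2\ge r^{-r}\cdot2(11r)^r=2\cdot11^r$.

Draw independent $y,y'\sim\Ber(p)$ and an independent uniform sign for each group.
For a variable $i$ in a group with sign $\zeta$, put
\[
z_i=\frac{y_i+y_i'}2+\zeta\cdot\frac{y_i-y_i'}2 .
\]
For all other variables put $z_i=y_i$.
Then $z\sim\Ber(p)$.
Given $y$ and $y'$, the value $Q(z)$ is a multilinear polynomial of degree at most $r$ in the signs, after reducing by $\zeta^2=1$.
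The product of the $r$ signs belonging to $W_j$ has coefficient
\[
Z_j=2^{-r}\sum_{A\in\mathcal T_j}a_A\prod_{i\in A}(y_i-y_i').
\]
The differences $y_i-y_i'$ are symmetric, and their second and fourth moments both equal $2p(1-p)\ge3/8$.
Hence $\E Z_j^2\ge(3/32)^r\cdot2\cdot11^r\ge2$.
By Lemma~\ref{lem:bonami} and the Paley--Zygmund inequality, $|Z_j|\ge1$ with probability at least $9^{-r}/4$.

The $Z_j$ are independent, and the expected number with $|Z_j|\ge1$ is at least $2R_0$.
By Chebyshev's inequality, this number is below $R_0$ with probability at most $2/R_0\le\theta/4$.
When it is at least $R_0$, we apply Lemma~\ref{lem:mnv} to four intervals covering $[-2,2]$.
This gives $\Pr[|Q(z)|\le2]\le\theta/4+\theta/2<\theta$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step} Part {\it i}]
We first derive an estimate that holds for every $P$ of degree at most $\ell$ and every integer $r\ge0$.
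Let $U$ be a $\lambda$-sample.
Expanding the derivatives of $P$ around the point $(\lambda p,\ldots,\lambda p)$ gives
\[
P^U_A(p)=\one[A\subseteq U]\sum_{A'\supseteq A}P_{A'}(\lambda p)\prod_{i\in A'\setminus A}\big(p\cdot\one[i\in U]-\lambda p\big).
\]
For $p\in[0,1]$, the factors in the product have mean zero and variance at most $\lambda$.
They are independent of each other and of $\one[A\subseteq U]$.
So the summands, including the indicator, are orthogonal, and the one for $A'$ has second moment at most $\lambda^{|A'|}P_{A'}(\lambda p)^2$.

Let $F(p)$ be the vector with entries $P^U_A(p)$ for $|A|>r$, and entries $P^U_A(p)-\one[A\subseteq U]P_A(\lambda p)$ for $|A|=r$.
Only sets with $|A'|>r$ contribute to $F$, and each contributes to at most $2^{|A'|}$ entries.
Hence
\[
\E\|F(p)\|^2\le\sum_{|A'|>r}(2\lambda)^{|A'|}P_{A'}(\lambda p)^2\le2\lambda H_{r+1}(P).
\]
Summing over $\ell+1$ points of $\Gamma$ and interpolating, we obtain
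\begin{equation}\label{eq:decay}
\E\,H_{r+1}(P^U)\ \le\ \E\max_{p\in[0,1]}\|F(p)\|^2\ \le\ K\lambda\,H_{r+1}(P).
\end{equation}
Now let $r$ be the effective degree of $P$.
Applying \eqref{eq:decay} twice gives $\E H_{r+1}(P')\le K\lambda\theta$, and Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of {\it ii}--{\it iii}]
Since $P$ is concentrated, more than $\theta G\ge\ell$ points $p\in\Gamma$ satisfy $\Pr_{z\sim\Ber(p)}[|P(z)|\le1]>2\theta$.
Fix $\ell+1$ of them.
For each, let $Q_p$ be the part of \eqref{eq:taylor} with $|A|\le r$.
The remainder has second moment at most $H_{r+1}(P)\le\theta$, so it exceeds $1$ in absolute value with probability at most $\theta$.
Therefore
\begin{equation}\label{eq:small}
\Pr_{z\sim\Ber(p)}[|Q_p(z)|\le2]\ge\theta .
\end{equation}

Suppose that $r\ge1$, and let $U$ be the first of the two samples.
The monomials of degree $r$ in $Q_p$ have coefficients $P_A(p)$.
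Apply Lemma~\ref{lem:weight} at each of the $\ell+1$ points, and then interpolate with $U$ fixed.
With probability at least $1-K\lambda$,
\[
\max_{p\in[0,1]}\ \sum_{A\subseteq U,\,|A|=r}P_A(p)^2\le K .
\]
By \eqref{eq:decay}, we also have $\max_p\|F(p)\|\le1$ with probability at least $1-K\lambda$.
When both bounds hold, the definition of $F$ and the triangle inequality give $H_r(P^U)\le K$.
Apply \eqref{eq:decay} to $P^U$, with $r-1$ in place of $r$.
By Markov's inequality, $H_r(P')\le\theta$ with probability at least $1-K\lambda$.
This proves Part {\it ii}.

Suppose that $r=0$.
Then $Q_p$ is the constant $P_\emptyset(p)$, so \eqref{eq:small} gives $|P_\emptyset(p)|\le2$ at $\ell+1$ points of $\Gamma$.
By interpolation, the derivative of $P_\emptyset$ is at most $K$ in absolute value on $[0,1]$.
Since $P_\emptyset(0)=2$, we get $P_\emptyset(p)\ge2-K\lambda\ge3/2$ for all $p\le\lambda$.
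For such $p$ and $z\sim\Ber(p)$, the value $P(z)$ has mean at least $3/2$ and variance at most $H_1(P)\le\theta$.
Chebyshev's inequality proves Part {\it iii}.
\end{proof}

\section{Better Accuracy via Negative Weights}

In this section we show that the factor $\Lambda$ in Theorem~\ref{thm:lower} must grow at least exponentially with $b$.
We use an equality test adapted from the probabilistic polynomials for OR of Beigel, Reingold and Spielman \cite{BRS91} and Tarui \cite{Tar93}.
Applied to $x\oplus y$, their polynomial would depend on all the bits of $x$.
Squaring the linear forms lets it depend only on a few subset sums of $x$.

\begin{theorem}\label{thm:signed}
For every integer $1\le\ell\le\lceil\log d\rceil$, there is an algorithm with the following properties:
\begin{enumerate}[label=\roman*.]
\item It is $(\eps,0)$-differentially private and has $(a,\beta)$-per-query accuracy for
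\[
a=O\left(\frac1\eps\left(\frac d{2^\ell}+\log^3(nd)\right)\right).
\]
\item It outputs an integer linear combination of $n\cdot d^{O(\ell)}$ conjunctions, in time $\poly(n,d^\ell,\log(1/\eps))$.
\end{enumerate}
\end{theorem}

Draw $\cA=\cA(\ell,\beta/3)$ and a list $W$ of $\lceil(d/2^\ell)\ln(3/\beta)\rceil$ independent uniform coordinates.
Let $g(x)$ consist of the bits $v_i=x_i$ for $i\in W$ and the sums $v_A=\sum_{i\in A}x_i$ for $A\in\cA$.
We run ${\tt SelectAndTest}$ with
\[
E_v(y)=\prod_{i\in W}\one[y_i=v_i]\ \cdot\prod_{A\in\cA}\left(1-\Big(\sum_{i\in A}y_i-v_A\Big)^2\right).
\]

\begin{proof}[Proof of {\it i}]
Every factor of $E_{g(x)}(x)$ equals $1$.
Let $y\ne x$.
If $x$ and $y$ differ in more than $2^\ell$ coordinates, then $W$ misses all of them with probability at most $e^{-|W|2^\ell/d}\le\beta/3$, and otherwise the first product vanishes.
If they differ in at most $2^\ell$ coordinates, then by Lemma~\ref{lem:isolate}, with probability at least $1-\beta/3$ some $A\in\cA$ contains exactly one of them.
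For this $A$ we have $\sum_{i\in A}y_i-v_A=\pm1$, so the second product vanishes.
Thus we have an equality test of length $O(d/2^\ell+\ell\log d)$, and Theorem~\ref{thm:reduction} applies.
\end{proof}

\begin{proof}[Proof of {\it ii}]
The second product has degree at most $2|\cA|=O(\ell)$.
It therefore expands into $d^{O(\ell)}$ multilinear monomials with integer coefficients, in time $d^{O(\ell)}$.
Multiplying a monomial by the first product and by $\sigma_i$ gives a conjunction.
There are at most $n$ indices $i$.
\end{proof}

\end{document}
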